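# Learning via Queries in Decidable Languages with Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephan showed that a teacher who answers queries in $L[<]$ or $L[+]$ cannot make up for a weak oracle. His proof rests on an analysis of the formulas of these particular languages. This paper obtains the same conclusion from decidability.

Let $L$ be any decidable query language with order in which no single definable function bounds the gaps of all infinite definable sets. Then $\mathrm{EX}[A]\subseteq\mathrm{QEX}[L;B]$ iff $\mathrm{EX}[A]\subseteq\mathrm{EX}[B]$. In particular, the recursive functions cannot all be learned via queries in $L$, and the omniscient oracles are exactly the high ones. The proof combines a structure theorem for definable relations with a switching lemma whose restrictions are definable. The conclusion is also proved for decidable ordered languages which have finite VC-dimension or a narrow set. The case where all three conditions fail is left open.

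## 1 Introduction

In the game of Twenty Questions, much depends on which questions the rules admit. If the rules are generous enough, a player can make the opponent solve a hard problem which has nothing to do with the secret. One may try to prevent this by admitting only a vocabulary in which the player could settle every such problem alone. It is then still conceivable that a hard problem can be hidden inside a question about the secret. This paper studies when that is impossible.

Gasarch and Smith [10] let a learner ask first-order questions about a recursive function $f$. With addition and multiplication the learner can ask about the halting problem, and so it infers the class REC of all recursive functions. Gasarch, Pleszkoch and Solovay [9] proved that addition and order do not suffice. Gasarch and Hird [8] used automata to treat further languages, for example the one with an additional predicate for the powers of a fixed number.

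Fortnow et al. [6] considered learners with both a teacher and an oracle. Stephan [16] proved for successor, order and addition that the teacher cannot overcome a difference between two oracles. For this he transformed every function into one whose teacher can be simulated. All these results start from a language whose formulas are well understood. They leave open how much follows from decidability itself.

A related line of work begins with the question of Elgot and Rabin [5] whether every decidable structure has a proper decidable expansion; see [4] for an overview. Soprunov [13] obtained such expansions from definable partial orders which split everywhere. He studied definable trees in decidable expansions of $(\omega,<)$ in [14], and his preprint [15] states that every such expansion has a proper decidable expansion. That statement is not used here. One new predicate does not suffice for learning theory, since a learner may know it in advance. What is needed is a perfect set of unary predicates with a single decision procedure for all of them.

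The present paper constructs such sets without any description of the symbols of the language. The main case is that of languages which define arbitrarily sparse sets. Here the sparse functions of [9, 16] are replaced by functions filled with definable noise, which removes the quantifiers from a query one at a time. Two other cases are treated with sparse functions. I have not been able to settle all decidable ordered languages; Section 7 says what remains.

## 2 Preliminaries

The natural numbers are denoted by $\omega$, and sets are identified with their characteristic functions. $\mathrm{REC}_{0,1}$ is the class of the $\{0,1\}$-valued recursive functions. $K$ is the halting problem, and $A$ is high if $K'\le_T A'$. A class $S\subseteq\mathrm{REC}$ is in $\mathrm{EX}[A]$ if some machine with oracle $A$, reading the values of any $f\in S$, converges to a program for $f$ [6, 11].

**Fact 2.1** [1] $\mathrm{REC}\in\mathrm{EX}[A]$ *iff $A$ is high.*

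A *query language* $L$ has the first-order logical symbols, numerals, the symbol $f$ and a recursive list of further symbols with fixed meanings on $\omega$. $\mathrm{QEX}[L;A]$ is defined like $\mathrm{EX}[A]$, but the machine may also ask for the truth value of any sentence of $L$ about the function to be learned.

*Definable* always means definable by a formula without $f$. $L$ is *ordered* if $<$ is definable. It is *decidable* if its true sentences without $f$ form a recursive set. From now on $L$ is ordered, so that "for infinitely many" can be expressed. A family of sets $D_z$, indexed by a definable set of tuples $z$, is *definable* if the relation $x\in D_z$ is.

A *gauge* is a definable non-decreasing function $h$ with $h(x)>x$. Gauges are closed under maximum and composition, and $h^j$ denotes the $j$-th iterate. A set is *$h$-sparse* if $h(x)<y$ for all its elements $x<y$. Two numbers $x,y$ are *$h$-near* if $x\le h(y)$ and $y\le h(x)$.

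**Fact 2.2** *If $R$ is definable and for each $x$ only finitely many $y$ satisfy $R(x,y)$, then there is a gauge $h$ such that $R(x,y)$ implies $y\le h(x)$.*

Indeed, one takes the maximum of $x+1$ and all $y$ with $R(x',y)$ for some $x'\le x$.

The paper deals with three conditions on $L$.

**spaced:** For every gauge $h$ there is an infinite definable $h$-sparse set.

**narrow set:** There is an infinite definable set $U$, called narrow, such that every definable family of subsets of $U$ has only finitely many members up to finite differences.

**finite VC-dimension:** For every definable family there is a $d$ such that the family realizes all $2^d$ patterns on no set of $d$ numbers.

For an infinite set $V$ let $\nu_V(x)$ be its least element above $x$. The set $\{v\in V:\nu_V(v)>h(v)\}$ is always $h$-sparse. Hence $L$ fails to be spaced iff one gauge eventually majorizes $\nu_V$ for every infinite definable $V$.

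For example, Büchi arithmetic is spaced, since its definable functions are linearly bounded. In $L[<]$ and $L[+]$ the set $\omega$ is narrow.

## 3 The Omniscient Degree

Call $L$ *transparent* if there are a total recursive one-one operator $\Gamma:\{0,1\}^\omega\to\{0,1\}^\omega$ and an algorithm which, given $g$ as an oracle, answers all queries in $L$ about $\Gamma(g)$. Sublanguages of transparent languages are transparent. The first theorem is the argument of [16, Theorem 3.1] in general form.

**Theorem 3.1** *If $L$ is transparent, then for all oracles $A$ and $B$*

- $\mathrm{EX}[A]\subseteq\mathrm{QEX}[L;B]$ *iff* $\mathrm{EX}[A]\subseteq\mathrm{EX}[B]$;
- $\mathrm{REC}\in\mathrm{QEX}[L;B]$ *iff $B$ is high.*

**Proof:** By compactness, $g$ can be computed uniformly from $\Gamma(g)$. So both data and programs can be translated between $g$ and $\Gamma(g)$ in either direction. For $S\subseteq\mathrm{REC}_{0,1}$ this gives

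(1) $S\in\mathrm{EX}[A]\Rightarrow\Gamma(S)\in\mathrm{EX}[A]$;

(2) $\Gamma(S)\in\mathrm{QEX}[L;B]\Rightarrow S\in\mathrm{EX}[B]$.

In (2) the new learner answers the queries of the old one from the values of $g$. Arbitrary functions are reduced to $\{0,1\}$-valued ones by passing to their graphs. This proves the nontrivial direction of the first item. The second item follows by taking $A=K$ and using Fact 2.1. ▮

The main result is proved in Sections 4 to 6.

**Theorem 3.2** *Let $L$ be decidable and ordered. If $L$ is spaced, or has a narrow set, or has finite VC-dimension, then $L$ is transparent. In particular* $\mathrm{REC}\notin\mathrm{QEX}[L]$*, and the omniscient oracles for $L$ are exactly the high ones.*

It has a consequence for arbitrary ordered languages. Add to $L$, for each formula defining a gauge $h$, a predicate for the orbit $\{0,h(0),h^2(0),\dots\}$. Formulas not defining gauges receive the empty predicate. Repeating this $\omega$ times gives the *closure of $L$ under iteration*. It is spaced, since the orbit of $h+1$ is $h$-sparse.

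**Corollary 3.3** *If $L$ is ordered and* $\mathrm{REC}\in\mathrm{QEX}[L;B]$ *for some non-high $B$, then the closure of $L$ under iteration is undecidable.*

Below, $\Gamma(g)$ is always a set $X$. Queries are written with a predicate for $X$ instead of the symbol $f$.

## 4 Gaps in Definable Sets

For the rest of the paper $L$ is decidable and ordered. A finite set $t$ *extends* a finite set $s$ if $s$ is an initial segment of $t$. If moreover $t=s\cup\{y\}$ with $y\notin s$, then $t$ is a *successor* of $s$. A nonempty definable family of finite sets is *perfect* if each member has two extensions in the family neither of which extends the other.

The first lemma is a uniform version of the forcing argument in [13].

**Lemma 4.1** *If $L$ has a perfect family, then $L$ is transparent.*

**Proof:** Define forcing for the members $s$ of the family as follows.

- $s$ forces $m\in X$ iff $m\in s$. It forces an atomic sentence without $X$ iff that sentence is true.
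- $s$ forces $\phi\wedge\psi$ iff it forces both.
- $s$ forces $(\exists x)\phi(x)$ iff it forces some $\phi(m)$.
- $s$ forces $\neg\phi$ iff no extension of $s$ in the family forces $\phi$.

For each formula, a definition of its forcing relation can be computed. So forcing is decidable.

Start with any member $s_0$. Given $s_n$, search for an extension which forces the $n$-th sentence or its negation. Find two incomparable extensions of this one, and let $g(n)$ select $s_{n+1}$ from them. Put $\Gamma(g)=\bigcup_n s_n$. This operator is total, recursive and one-one. By induction on sentences, a sentence holds for $\Gamma(g)$ iff some $s_n$ forces it. So its truth value is computed from $g$. ▮

**From now on it is assumed that $L$ has no perfect family.**

Cut a set $D$ between any two consecutive elements $x<y$ with $h(x)<y$. The resulting parts are the *$h$-clusters* of $D$. The next theorem shows that decidability severely limits their number. The idea of ranking finite sets by infinite branching and deriving undecidability from unbounded ranks is due to Soprunov [14].

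**Theorem 4.2** *For every definable family there are a gauge $h$ and a number $c$ such that each member has at most $c$ $h$-clusters.*

**Proof:** Let $T_0$ consist of all finite initial segments of members of the family; call them nodes. Let $T_{j+1}$ consist of the nodes which have an extension with infinitely many successors in $T_j$. The $T_j$ are definable, decreasing and closed under initial segments. Put $\rho(s)=j$ if $s\in T_j-T_{j+1}$, and $\rho(s)=\infty$ if $s$ is in all $T_j$. The rank $\rho$ does not increase under extension. A node of finite rank $j$ has only finitely many successors in $T_j$.

Suppose that $T_r=T_{r+1}$ for some $r$. Then $T_r$ is empty, since otherwise it would be perfect. Only finitely many nodes have a given maximum. So Fact 2.2 gives a gauge $h$ such that passing from a nonempty node $s$ to a successor $s\cup\{y\}$ with $y>h(\max s)$ lowers the rank. Thus every member has at most $r$ clusters.

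It remains to refute that nodes of every finite rank exist. The idea is that such nodes can count.

Fix $n\ge1$. Choose $b$ such that $[0,b)$ contains nodes of all ranks $0,\dots,n$. Let $r$ bound the finite ranks of all nodes contained in $[0,b)$. Choose an increasing function $F$ with $F(x)>x$ such that the following hold for all $x$, all nodes $s\subseteq[0,x]$ and all $j\le r$.

(1) If $s\in T_{j+1}$, then some extension of $s$ inside $[0,F(x)]$ has infinitely many successors in $T_j$.

(2) If $s$ has infinitely many successors $s\cup\{y\}$ in $T_j$, then one of them has $x<y\le F(x)$.

(3) If $s$ has only finitely many such successors, then all have $y\le F(x)$.

Consider numbers $a_0,\dots,a_{2n}$ with $a_0>F(b)$ and $a_{i+1}>F(F(a_i))$. The intervals $[a_i,a_{i+1})$ are called slots, and $n$ of them have odd index. A node *marks* a set $S$ of odd slots if the slots it meets are exactly those in $S$. For every node $s\subseteq[0,b)$,

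$$\text{some extension of } s \text{ marks } S\iff |S|\le\rho(s).\tag{$*$}$$

To see this, first let $1\le|S|\le\rho(s)$; the case $S=\emptyset$ is trivial. By (1), extend $s$ below $a_0$ to a node with infinitely many successors in $T_{|S|-1}$. By (2), pass to such a successor whose new element is in $(a_i,F(a_i)]$, where $a_i$ begins the first slot of $S$. The next application of (1) stays inside that slot. Repeating these steps marks $S$.

Conversely, suppose that $\rho(s)$ is finite and that an extension of $s$ marks $S$. Every slot in $S$ is preceded by a slot which this extension misses. By (3), entering a slot in $S$ lowers the rank. So $|S|\le\rho(s)$.

By $(*)$, every set of odd slots is marked by some node. Furthermore $|S|=|S'|$ iff the same nodes $s\subseteq[0,b)$ have extensions marking $S$ and extensions marking $S'$.

Next, a suitable sequence $a_0,\dots,a_{2n}$ can be defined from parameters by a formula independent of $n$. Start with two nodes $t_0,t_1$ which have infinitely many successors in $T_{2n+1}$. In step $i=0,\dots,2n$, add to $t_{i\bmod2}$ an element $a_i$ such that the resulting node is in $T_{2n+1-i}$. Choose $a_i$ above the required bound and above all numbers used so far. Then extend this node to one with infinitely many successors in $T_{2n-i}$. At the end, $a_1,\dots,a_{2n}$ are exactly the places above $a_0$ where the increasing enumeration of $t_0\cup t_1$ changes from one set to the other. The odd slots are those which begin in $t_1$.

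So every choice of parameters $t_0,t_1,a_0,b$ defines a finite linear order, a collection of marked subsets and a relation $\approx$ between these subsets. Call the parameters correct if all subsets are marked and $\approx$ is equality of cardinalities. Because the order is finite, correctness is definable by the following conditions:

- the marked sets contain $\emptyset$ and are closed under adding an element;
- $\emptyset$ is related to itself and to no other set;
- adding one new element on each side does not change whether $\approx$ holds.

Correct parameters exist for every size $n$. Since $L$ is decidable, one can therefore decide whether a monadic second-order sentence with equality of cardinalities holds in some finite linear order. But such a sentence can say that the order carries a sequence of equally long blocks forming a halting computation of a given Turing machine. This is a contradiction. ▮

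The next goal is a version of Theorem 4.2 for relations. The first step shows that small parameters can single out large numbers at only boundedly many places.

**Lemma 4.3** *Let $B_{z,m}$ be a definable family which increases with $m$. Assume $|B_{z,m}|\le N(m)$ for some function $N$ independent of $z$. Call $y$ $h$-deep for $z$ if $y\in B_{z,m}$ for some $m$ with $h(m)<y$. Then there are $h$ and $c$ such that, for each $z$, the $h$-deep numbers are covered by at most $c$ disjoint intervals of the form $[s,h(s)]$. The gauge $h$ can be chosen above any given gauge.*

**Proof:** For $y\in B_z=\bigcup_mB_{z,m}$ let $\mu(y)$ be the least $m$ with $y\in B_{z,m}$. Put
$$P_{z,y}=\{u\in B_z: u\le y\text{ and }\mu(u)<\mu(v)\text{ for all }v\in B_z\cap(u,y]\}.$$
By Theorem 4.2 there are $h_0,c_0$ such that all $P_{z,y}$ and all $B_{z,m}$ have at most $c_0$ $h_0$-clusters.

The function $\mu$ increases strictly on $P_{z,y}$. So if $u\in P_{z,y}$ lies in a cluster beginning at $s$, then $u\le h_0^{\mu(u)}(s)$. Similarly, if $u\in B_{z,m}$ lies in a cluster beginning at $s$, then $u\le h_0^{N(m)}(s)$. By Fact 2.2, every sufficiently large gauge $h$ satisfies $u\le h(\max\{s,\mu(u)\})$ in the first situation and $u\le h(\max\{s,m\})$ in the second. An interval $[s,h(s)]$ contains at most one element of an $h$-sparse set. Hence

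(1) an $h$-sparse set contains at most $c_0$ deep elements of $P_{z,y}$;

(2) an $h$-sparse set contains at most $c_0$ elements of $B_{z,m}$ above $h(m)$.

Now let $Y$ be a finite $h$-sparse set of at least $4^d$ deep numbers, where $d\ge1$. Let $u_1$ be the greatest element of $B_z\cap[\min Y,\max Y]$ at which $\mu$ is minimal. It is deep, since
$$h(\mu(u_1))\le h(\mu(\min Y))<\min Y\le u_1.$$
At most two elements of $Y$ are $h$-near to $u_1$. Of the others, at least $4^{d-1}$ lie on one side of $u_1$. Repeat the step with these.

This produces an $h$-sparse set of deep numbers $u_1,\dots,u_d$. Put $y=u_d$. Every $u_i\le y$ is in $P_{z,y}$. Every $u_i>y$ is in $B_{z,\mu(y)}$ and exceeds $h(\mu(y))$. So $d\le2c_0$ by (1) and (2).

Thus the $h$-sparse sets of deep numbers have bounded size. Let $s_1$ be the least deep number and $s_{i+1}$ the least one above $h(s_i)$, as long as these exist. The intervals $[s_i,h(s_i)]$ form the required cover. ▮

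A *$c$-partition* is a partition of $\omega$ into at most $c$ intervals, called pieces. The maximum of the empty tuple is $0$.

**Lemma 4.4** *For every definable family $D_{z,\bar x}$ there are $h$ and $c$ such that each $z$ has a $c$-partition with the following property. Whenever $a,b>h(\max\bar x)$ lie in the same piece and $a\in D_{z,\bar x}$, some element of $D_{z,\bar x}$ is $h$-near to $b$.*

**Proof:** Take $h_0$ from Theorem 4.2. Let $B_{z,m}$ consist of the first and last elements of all $h_0$-clusters of the sets $D_{z,\bar x}$ with $\max\bar x\le m$. Lemma 4.3 applies and gives some $h\ge h_0$. Use as pieces the covering intervals and the maximal intervals of their complement.

If $a$ and $b$ lie in a covering interval, then $a$ itself is $h$-near to $b$. Otherwise no cluster of $D_{z,\bar x}$ begins or ends in the closed interval between $a$ and $b$, because such a place would be deep. So the cluster of $a$ has consecutive elements $u\le b<v$. Then $v\le h_0(u)\le h(b)$. ▮

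The point is that the partition does not depend on $\bar x$. The lemma remains true when $h$ is enlarged or the partition is refined.

Call a tuple $(x_1,\dots,x_k)$ *$H$-sparse* if $H(0)<x_1$ and $H(x_i)<x_{i+1}$ for all $i<k$.

**Theorem 4.5** *For every definable family of relations $E_z\subseteq\omega^k$ there are gauges $h\le H$ and a number $c$ such that each $z$ has a $c$-partition with the following property. Let $\bar x\in E_z$ and $\bar y$ be $H$-sparse tuples such that $x_i$ and $y_i$ lie in the same piece for each $i$. Then $E_z$ contains a tuple $\bar u$ with $u_i$ $h$-near to $y_i$ for each $i$.*

**Proof:** The proof is by induction on $k$, and $k=0$ is trivial. In the step, bars denote tuples of length $k-1$. Apply Lemma 4.4 to $D_{z,\bar x}=\{a:(\bar x,a)\in E_z\}$. This gives a gauge $h_1$ and a partition for each $z$. For intervals $I$ put
$$E'_{z,I}=\{\bar x:(\exists a\in I)\,[a>h_1(\max\bar x)\wedge(\bar x,a)\in E_z]\}.$$
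This is a definable family, so the induction hypothesis gives $h_2\le H_2$ and a partition for each pair $(z,I)$.

Let $h=\max\{h_1,h_2\}$ and $H=\max\{H_2,h_1\circ h_2\}$. Refine the partition for $z$ by the partitions for $(z,I)$, where $I$ ranges over its pieces. The number of pieces stays bounded.

Let $(\bar x,x_k)$ and $(\bar y,y_k)$ be as in the theorem, and let $I$ be the original piece containing $x_k$ and $y_k$. Then $\bar x\in E'_{z,I}$. So there is a tuple $\bar u\in E'_{z,I}$ which is $h_2$-near to $\bar y$ in each coordinate. Now $y_k>h_1(\max\bar u)$, and $D_{z,\bar u}$ has an element in $I$ above $h_1(\max\bar u)$. Lemma 4.4 supplies $u_k$. ▮

## 5 Spaced Languages

In this section $L$ is spaced. The set $X$ is built by fixing it on larger and larger definable sets, while infinitely many places stay free. The fixed part is designed to satisfy every existential statement which has many independent witnesses among the free places.

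**Lemma 5.1** *Let $U$ be infinite and definable. Let $E_z\subseteq U^k$ be a definable family of sets of increasing tuples, and let $\varepsilon\in\{0,1\}^k$. Then there are a number $c$ and a partition of $U$ into definable sets $U_0,U_1,V$, with $V$ infinite, such that each $z$ satisfies one of the following:*

(I) *$E_z$ meets $U_{\varepsilon_1}\times\dots\times U_{\varepsilon_k}$;*

(II) *there are $c$ numbers such that every tuple in $E_z\cap V^k$ contains one of them.*

**Proof:** Take $h,H,c$ from Theorem 4.5. Let $W$ be an infinite definable $(H^6\circ\nu_U)$-sparse set. Put $V=\nu_U(W)-[0,H(0)]$. This is an infinite definable $H^6$-sparse subset of $U$. Define
$$U_1=U\cap\bigcup_{v\in V}(v,H^3(v)],\qquad U_0=U-(U_1\cup V).$$

Let $v\in V$. An element of $U$ which is $h$-near to $H^2(v)$ lies in $(v,H^3(v)]$ and hence in $U_1$. An element of $U$ which is $h$-near to $H^5(v)$ lies in $(H^3(v),H^6(v)]$ and hence in $U_0$.

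Fix $z$. Call $v\in V$ exceptional if $[v,H^5(v)]$ is not contained in one piece of the partition for $z$. These intervals are disjoint, so fewer than $c$ elements are exceptional.

If (II) fails, then some tuple $\bar v\in E_z\cap V^k$ has no exceptional entry. Put $y_i=H^2(v_i)$ if $\varepsilon_i=1$, and $y_i=H^5(v_i)$ if $\varepsilon_i=0$. Both $\bar v$ and $\bar y$ are $H$-sparse, and $v_i,y_i$ lie in the same piece. Theorem 4.5 now gives a tuple witnessing (I). ▮

For given $U_0,U_1,V,c$ the conclusion is a sentence without $f$. So these objects can be found by search.

A *restriction* is a pair $(P,U)$ of disjoint definable sets with $U$ infinite. The elements of $U$ are *free*. A set $X$ *fits* the restriction if $P\subseteq X\subseteq P\cup U$. A restriction *refines* another one if every set which fits the former fits the latter.

A formula with free variables $z$ is *local* if it is a Boolean combination of formulas without $X$ and formulas $t(z)\in X$ with definable functions $t$. The induction on width in the next proof follows the pattern of Furst, Saxe and Sipser [7] and Ajtai [2]. Lemma 5.1 takes the place of their random restrictions.

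**Lemma 5.2** *Given a restriction and a formula $\phi(z)$ about $X$, one can compute a refinement and a local formula which is equivalent to $\phi(z)$ for all $z$ and all $X$ fitting the refinement.*

**Proof:** Equivalences survive further refinement, so finitely many formulas can be treated one after another. Atomic formulas are local, and local formulas are closed under Boolean operations. So it suffices to treat $(\exists y)\psi(z,y)$ with $\psi$ local.

List the distinct values of the functions $t(z,y)$ occurring in $\psi$ in increasing order. Distinguish cases according to their number and their membership in $X$. This writes $(\exists y)\psi$ as a finite disjunction of formulas
$$(\exists\bar x\in E_z)\,[X(x_1)=\varepsilon_1\wedge\dots\wedge X(x_k)=\varepsilon_k],\tag{$**$}$$
where $E_z$ is a definable family of sets of increasing tuples. Call $k$ the width. The lemma is proved for $(**)$ by induction on the width. A formula of width $0$ does not mention $X$.

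Let $k>0$ and let $(P,U)$ be the given restriction. Apply Lemma 5.1 to $E_z\cap U^k$, and pass to the refinement $(Q,V)$ with $Q=P\cup U_1$. Let $(t_1(z),\dots,t_c(z))$ be the lexicographically least tuple witnessing (II), or the zero tuple if there is none. For $X$ fitting $(Q,V)$, the formula $(**)$ is equivalent to the disjunction of the following formulas, where $i\le k$ and $l\le c$:

(a) $(\exists\bar x\in E_z)\,[x_i\notin V\wedge Q(x_i)=\varepsilon_i\wedge\bigwedge_{j\ne i}X(x_j)=\varepsilon_j]$;

(b) $X(t_l(z))=\varepsilon_i\wedge(\exists\bar x\in E_z)\,[x_i=t_l(z)\wedge\bigwedge_{j\ne i}X(x_j)=\varepsilon_j]$.

Each of these implies $(**)$. Conversely, let $\bar x$ witness $(**)$. If some $x_i\notin V$, then (a) holds. Otherwise $\bar x\in V^k$. In case (I), the tuple given there witnesses (a). In case (II), some $x_i$ equals some $t_l(z)$, and (b) holds.

In (a) and in the second conjunct of (b), the quantifier over $x_i$ can be absorbed into the definition of the family. So these formulas have width $k-1$, and the induction hypothesis applies. All steps are effective. ▮

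**Theorem 5.3** *Every decidable, ordered and spaced language is transparent.*

**Proof:** By Lemma 4.1 one may assume that there is no perfect family. Start with $(P_0,V_0)=(\emptyset,\omega)$. Stage $n$ obtains $(P_{n+1},V_{n+1})$ from $(P_n,V_n)$ in three steps.

(1) Refine by Lemma 5.2 so that the $n$-th sentence becomes local.

(2) Fix all free places up to $n$ to the value $0$.

(3) Fix the least remaining free place to the value $g(n)$.

Put $\Gamma(g)=\bigcup_nP_n$. This set fits all the restrictions. By (2) the operator is total and recursive, and by (3) it is one-one. By (1), the $n$-th sentence is equivalent for $\Gamma(g)$ to a Boolean combination of decidable sentences and statements $m\in\Gamma(g)$. This combination is computed from $g$, and hence so is its truth value. ▮

## 6 Narrow Sets and Finite VC-Dimension

For the other two cases of Theorem 3.2 a sparse set $X$ is used. Related arguments for sparse or indiscernible predicates occur in [3, 9, 12]. Here Lemma 4.4 replaces any knowledge of the formulas. It is still assumed that there is no perfect family.

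A sequence $x_1<\dots<x_c$ *alternates* for $D$ if $D(x_i)\ne D(x_{i+1})$ for all $i<c$. Call an infinite definable set $U$ *steady* if the following holds. For every infinite definable $U'\subseteq U$ and every definable family $D_z$, there are an infinite definable $V\subseteq U'$, a gauge $h$ and a number $c$ such that no $h$-sparse sequence of length $c$ in $V$ alternates for any $D_z$.

**Lemma 6.1** *For every infinite definable $U$ and every definable family $D_z$, there is an infinite definable $V\subseteq U$ on which each $D_z$ is eventually constant.*

**Proof:** Partition $U$ according to membership in those $D_z$ for which all entries of $z$ are below $n$. Call the infinite classes $n$-atoms. If some $n$-atom contains only one $m$-atom for every $m\ge n$, then it serves as $V$.

Otherwise every atom eventually splits. Among the $(m+1)$-atoms inside an $m$-atom, call the one with the least minimum the default. Assign to each $n$-atom $C$ the set of all $m<n$ such that the $(m+1)$-atom containing $C$ is not a default. These finite sets form a definable family. Following the defaults from $C$ and leaving them at any later split shows that each member has infinitely many successors in the family. So the family is perfect, contrary to the assumption. ▮

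**Lemma 6.2** *If $L$ has finite VC-dimension, then $\omega$ is steady.*

**Proof:** First, for every definable relation $R(x_1,\dots,x_d)$ and every infinite definable $U$, there are an infinite definable $V\subseteq U$ and a gauge $h$ such that $R$ is constant on the increasing $d$-tuples from $V$ which form $h$-sparse sets. For $d=1$ this is clear. For $d>1$, Lemma 6.1 makes $R(\bar x,y)$ eventually constant in $y$. Its limit $R'(\bar x)$ is definable, and by Fact 2.2 it is attained for all $y>h(\max\bar x)$, for a suitable $h$. Now apply the induction hypothesis to $R'$.

Let $d$ exceed the VC-dimension of the family $D_z$. Apply the above to the $2^d$ relations "some $D_z$ has the pattern $\eta$ on $x_1,\dots,x_d$". Then one pattern is omitted on all $h$-sparse $d$-subsets of $V$. But an alternating sequence of length $2d$ has subsequences with every pattern. ▮

**Lemma 6.3** *Every narrow set is steady.*

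**Proof:** Infinite definable subsets of narrow sets are narrow. So it suffices to find $V,h,c$ for a narrow $U$ and a definable family $D_z\subseteq U$.

Let $C_0$ be the closure of the family in Cantor space, and let $C_{j+1}$ be the set of non-isolated points of $C_j$. Code binary strings by pairs $(z,n)$, standing for the first $n$ bits of $D_z$. The tree of $C_j$ is then definable: a string is in the tree of $C_{j+1}$ iff it has infinitely many splitting extensions in the tree of $C_j$. Hence $C_j-C_{j+1}$ is a definable family. There are three cases.

*Case 1: $C_j=C_{j+1}\neq\emptyset$ for some $j$.* Every neighbourhood in $C_j$ then contains two infinite sets. So the finite initial segments of the members of $C_j$ form a perfect family, which was excluded.

*Case 2: all $C_j$ are different.* As $U$ is narrow, each $C_j-C_{j+1}$ has finitely many classes modulo finite differences. For every $r$ and every $P\in C_r-C_{r+1}$ there are sets $G_j\subseteq C_j-C_{j+1}$, for $j\le r$, such that

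- $P\in G_r$;
- each $G_j$ lies in one class;
- every point of $G_{j+1}$ is a limit of points of $G_j$.

This follows by induction on $r$. For $r>0$, the point $P$ is a limit of points of $C_{r-1}-C_r$. Infinitely many of these have systems with the same sequence of classes, and one takes the union of their systems.

Let $h$ be any gauge and put $P_r=Q_r=P$. Given $P_j,Q_j\in G_j$ with $j>0$, choose $n$ above all their differences. Choose $P_{j-1}\in G_{j-1}$ whose first difference from $P_j$ is at some $m>h(n)$. Choose $Q_{j-1}\in G_{j-1}$ which agrees with $Q_j$ on $[0,m]$. The symmetric difference is unchanged below $m$ and has a new $h$-cluster beginning at $m$.

So $P_0\triangle Q_0$ has at least $r$ clusters, and the same holds for some $D_z\triangle D_{z'}$. Since $h$ and $r$ are arbitrary, this contradicts Theorem 4.2.

*Case 3: some $C_j$ is empty.* Then $C_0$ is a definable family. Take $V\subseteq U$ from Lemma 6.1 for this family. The sets
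$$\{x\in V:D_z(x)\ne D_z(\nu_V(x))\}$$
have at most $c_0$ $h_0$-clusters, for suitable $c_0$ and $h_0$.

The clusters beginning at a given $s$ are bounded independently of $z$. Otherwise compactness would give a member of $C_0$ which changes infinitely often on $V$. By Fact 2.2 there is a gauge $h$ such that each cluster lies in an interval $[s,h(s)]$.

If $x_1<x_2<\dots$ is $h$-sparse, such an interval meets at most two of the intervals $[x_i,x_{i+1})$. If the sequence lies in $V$ and alternates for $D_z$, each of the latter intervals meets a cluster. So $c=2c_0+2$ works. ▮

**Theorem 6.4** *If $L$ has a steady set, then $L$ is transparent.*

**Proof:** List the gauges as $h_0,h_1,\dots$, and list the definable families. By search, find infinite definable subsets $V_0\supseteq V_1\supseteq\dots$ of the steady set such that $V_n$ witnesses steadiness for the $n$-th family.

Put $a_0=0$. According to $g(n)$, let $a_{n+1}$ be the first or the second element of $V_n$ above $\max_{j\le n}h_j(a_n)$. Let $\Gamma(g)=\{a_0,a_1,\dots\}$. This operator is total, recursive and one-one.

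The set $X=\Gamma(g)$ satisfies the following axioms, which can be enumerated from $g$.

- All true sentences without $X$.
- Every number $x$ has a greatest element of $X$ which is $\le x$, and a least one which is $>x$.
- For each $n$: $X\cap[0,a_n]=\{a_0,\dots,a_n\}$; all elements of $X$ above $a_n$ are in $V_n$; and $X-[0,a_n)$ is $h_n$-sparse.

It suffices to show that these axioms are complete. Then each query is answered by searching for a proof or a refutation.

Take two $\aleph_1$-saturated models of the axioms. Call a subset of a model *closed* if it contains the standard numbers and is closed under the definable functions and the two functions from the second axiom. Call a partial map *elementary* if it preserves all formulas without $X$. Consider the elementary bijections between countable closed sets which also preserve $X$. The identity on the standard numbers is one of them. It is shown that these maps have the back-and-forth property.

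(1) *Let $A$ be closed and let $x_1<\dots<x_m$ be in $X-A$. Then the formulas without $X$ which this tuple satisfies over $A$ are determined by those which hold in $A$ and by the order of the $x_i$ relative to $A$.*

Use induction on $m$ and write $\bar x=(x_1,\dots,x_{m-1})$. By the axioms and the closure of $A$, the element $x_m$ lies in all $V_n$. It also exceeds $h(w)$ for every gauge $h$ and every $w\in A\cup X$ below $x_m$.

Let $\phi(z,\bar x,x)$ be a formula without $X$, with $z$ from $A$. Let $V=V_n$, $h$ and $c$ witness steadiness for the family defined by $\phi$, with indices $(z,\bar x)$. Let $D^1$ and $D^0$ be the subsets of $V$ on which $\phi$ holds and fails. Apply Lemma 4.4 to both families, enlarging $h$ and taking a common refinement of the partitions. Its conclusion is a first-order statement, so it holds in the models. The endpoints of the pieces can be chosen definably from $z$, so they lie in $A$.

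Let $w$ be the maximum of $\bar x$ and the left endpoint of the piece containing $x_m$. All $h^j(w)$ lie in this piece. Let $\psi_i$ say that $D^i$ has an element $h$-near to each of
$$h^4(w),\ h^8(w),\ \dots,\ h^{4c}(w).$$
By Lemma 4.4, $x_m\in D^i$ implies $\psi_i$. The formulas $\psi_0$ and $\psi_1$ cannot both hold, since together they give an $h$-sparse alternating sequence of length $c$. So $\phi(z,\bar x,x_m)$ is equivalent to $\psi_1$. This is a formula in $\bar x$ over $A$, and (1) follows.

(2) *Every map of the above kind extends to one whose domain contains a given element $b$.*

Let $A$ be its domain and let $B$ be the closure of $A\cup\{b\}$. The set $X\cap A$ is closed under successor and predecessor in $X$. So each element of $(X\cap B)-A$ lies in a cut of $X\cap A$ whose lower part has no maximum.

By saturation, the map extends to $A\cup(X\cap B)$ so that order, membership in $X$ and successor in $X$ are preserved. Indeed, any finitely many of these requirements can be met inside the lower parts of the corresponding cuts. By (1) the extension is elementary. By saturation again, it extends to an elementary map on $B$.

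Every element of $B$ lies in an interval $[x,x')$, where $x$ and $x'$ belong to $B$ and are consecutive in $X$. Hence the new map preserves $X$, and its image is closed.

The same argument applies in the other direction. So the two models are elementarily equivalent, and the axioms are complete. ▮

Lemma 4.1, Theorem 5.3, Lemmas 6.2 and 6.3 and Theorem 6.4 together prove Theorem 3.2.

## 7 Conclusion

A decidable ordered language cannot overcome differences between oracles if it is spaced, has a narrow set or has finite VC-dimension. Its inference degrees then refine the EX-degrees, and its omniscient degree consists of the high oracles. For an arbitrary ordered language, omniscience of a non-high oracle forces undecidability at the latest when the language is closed under iteration.

It is not settled here whether every decidable ordered language is transparent. A counterexample would have no perfect family, so all of Section 4 would apply to it. It would have infinite VC-dimension and no narrow set. It would also define one function which bounds the gaps of all its infinite definable sets. Spacedness was used only to obtain the set $V$ in Lemma 5.1. So a proof of that lemma for decidable ordered languages without perfect families and without steady sets would settle the general case.

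## References

[1] L. Adleman, M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56:891–900, 1991.

[2] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic*, 24:1–48, 1983.

[3] J. Baldwin, M. Benedikt. Stability theory, permutations of indiscernibles, and embedded finite models. *Transactions of the American Mathematical Society*, 352:4937–4969, 2000.

[4] A. Bès, A. Rabinovich. Decidable expansions of labelled linear orderings. *Logical Methods in Computer Science*, 7(2), 2011.

[5] C. Elgot, M. Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. *Journal of Symbolic Logic*, 31:169–181, 1966.

[6] L. Fortnow, W. Gasarch, S. Jain, E. Kinber, M. Kummer, S. Kurtz, M. Pleszkoch, T. Slaman, R. Solovay, F. Stephan. Extremes in the degrees of inferability. *Annals of Pure and Applied Logic*, 66:231–276, 1994.

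[7] M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17:13–27, 1984.

[8] W. Gasarch, G. Hird. Automata techniques for query inference machines. *Annals of Pure and Applied Logic*, 117, 2002.

[9] W. Gasarch, M. Pleszkoch, R. Solovay. Learning via queries in $[+,<]$. *Journal of Symbolic Logic*, 57:53–81, 1992.

[10] W. Gasarch, C. Smith. Learning via queries. *Journal of the ACM*, 39(3), 1992.

[11] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[12] A. L. Semenov. On certain extensions of the arithmetic of addition of natural numbers. *Mathematics of the USSR-Izvestiya*, 15:401–418, 1980.

[13] S. F. Soprunov. Decidable expansions of structures (in Russian). *Voprosy Kibernetiki*, 134:175–179, 1988.

[14] S. F. Soprunov. An infinite branch in a decidable tree. arXiv:1801.00423, 2018.

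[15] S. F. Soprunov. There is no maximal decidable expansion of the $\langle\mathbb N,\{<\}\rangle$ structure. arXiv:1911.09059, 2019.

[16] F. Stephan. Learning via queries and oracles. In: *Proceedings of COLT'95*, 1995. Journal version: *Annals of Pure and Applied Logic*, 94:273–296, 1998.
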